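# Upper and Lower Regret Bounds for Greedy Channel Allocation in Randomized Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang's GYRO algorithm learns an allocation of $K$ channels to $N$ users. In each slot the users pick channels greedily by UCB index in a random order, and the outcome is kept if it beats the previous schedule. The known regret bound multiplies $\log T$ by a factor of order at least $(N!)^2$. We study how far this bound can be improved.

For $K=N$ and large $N$, we show that the worst-case regret of GYRO is $\Theta(NT^{1-1/N})$ for $CN^2\log N\le T\le(\kappa N)^N$, where $C,\kappa>0$ are absolute constants. One instance attains this rate at all these horizons. For every $K\ge N$, the coefficient of $\log T$ is polynomial in $N$, $K$ and the inverse gap, and $N!$ appears only in a $\sqrt{\log T}$ term. For $K=N$, this remaining factorial is necessary up to polynomial factors.

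The upper bounds rest on a property of random serial dictatorship. For any preferences, any benchmark matching and any integer $L\ge1$, at least an $L^{-N}$ fraction of the orders leave fewer than $N/L$ users worse off than in the benchmark.

## I Introduction

In a cognitive radio network, secondary users share channels whose quality is unknown and differs from user to user. Each channel serves one user at a time, so the network must learn a maximum weighted matching while it transmits. This is a combinatorial multi-armed bandit problem. The MaxWeight policy, which schedules the matching with the largest sum of upper confidence bound (UCB) indices, has logarithmic regret with a polynomial coefficient [2, 3]. However, it solves an assignment problem in every slot.

In [1], Kang has proposed a cheaper policy called GreedY in Randomized Orders (GYRO). It builds one greedy matching in a random order of the users and compares it with the previous schedule, as in the pick-and-compare method of [4]. Its regret is shown to be $O(\log T)$, but the coefficient contains the factor $(|\mathcal M|-1)(N!+1)$, where $|\mathcal M|\ge N!$ is the number of matchings. Hence, the bound is trivial for $T\le(N!)^2$. In [5], a related scheme has been analyzed for multi-hop networks against a fraction of the optimum. We know of no lower bound specific to GYRO. The closest result is [6], where the authors have proved nearly linear worst-case regret for combinatorial Thompson sampling. That failure comes from insufficient optimism, whereas GYRO is optimistic.

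Greedy selection in a random order is also known as random serial dictatorship. Some order always yields an optimal matching [1, Lemma 3], and such an order can be found with polynomially many adaptive queries [7]. In [8], the authors have shown that, in expectation, a random order leaves at most $N/2+o(N)$ users worse off than in a given matching. To analyze GYRO at horizon $T$, we need the range between these two facts, namely the quality of the best of $T$ random orders.

In this paper, we bound this quality and carry the result over to the learning dynamics of the unmodified algorithm. Our contributions are the following.

- For arbitrary weights and any integer $L\ge1$, a random order leaves fewer than $N/L$ users worse off with probability at least $L^{-N}$. We also determine the smallest possible Laplace transform of this number, within a factor independent of $N$ (Proposition 1).
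- For every $K\ge N\ge2$ and $T\ge2$, the regret of GYRO is $O(N^3K\log T/\Delta+N!\,N^{3/2}K\sqrt{\log T})$, where $\Delta$ is the smallest gap (Theorem 1).
- For $K=N$ and large $N$, the worst-case regret is $\Theta(NT^{1-1/N})$ for horizons from order $N^2\log N$ to $(\kappa N)^N$ (Theorem 2). In particular, GYRO can lose a constant fraction of the throughput for exponentially many slots.
- For $K=N$ and large $N$, an instance with $\Delta=N^{-5}$ has regret at least $N!/(12N^5)$ at $T=N!$ (Theorem 3).

Section II gives the model. Sections III and IV prove the upper and lower bounds, respectively. Section V compares GYRO with two other policies, and Section VI concludes.

## II System Model

We use the model of [1], with $N\ge2$ users and $K\ge N$ channels. The reward matrices are i.i.d. across slots, and the reward of edge $e=(i,k)$ lies in $[0,1]$ and has mean $\mu_e$. A matching $\mathbf a$ gives distinct channels $a_1,\dots,a_N$ to the users, and the rewards of the scheduled edges are observed. For weights $\mathbf Y$, let $V(\mathbf a;\mathbf Y)=\sum_iY_{i,a_i}$. Let $V^*=\max_{\mathbf a}V(\mathbf a;\mu)$, and let $\Delta$ be the smallest positive value of $V^*-V(\mathbf a;\mu)$. With $\mathbf x(t)$ denoting the schedule in slot $t$, the regret is

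$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\,[V^*-V(\mathbf x(t);\mu)].$$

Let $\hat\tau_e(t)$ and $\hat\mu_e(t)$ be the number of plays and the empirical mean of edge $e$ after slot $t$. The index is

$$I_e(t)=\hat\mu_e(t-1)+c_e(t),\qquad c_e(t)=\frac{h_t}{\sqrt{\max\{1,\hat\tau_e(t-1)\}}},\qquad h_t=\sqrt{(N+1)\log t}.$$

The initial values $\hat\mu_e(0)\in[0,1]$ and $\mathbf x(0)$ are fixed arbitrarily.

We write an order as a permutation $\mathbf q$, where $q_i$ is the *position* of user $i$. In $greedy^{\mathbf Y}(\mathbf q)$, each user in turn takes its heaviest free channel, breaking ties by a fixed ranking. In slot $t$, GYRO draws an independent uniform order $\mathbf q(t)$ and sets

$$\mathbf m(t)=greedy^{\mathbf I(t)}(\mathbf q(t)),\qquad \mathbf x(t)\in\arg\max_{\mathbf a\in\{\mathbf m(t),\,\mathbf x(t-1)\}}V(\mathbf a;\mathbf I(t)).$$

We call $\mathbf m(t)$ the candidate.

We need two standard facts. Let $G_t(\theta)$ be the event that $|\hat\mu_e(t-1)-\mu_e|\le\theta c_e(t)$ for all $e$. If $\theta h_t\ge1$, Hoeffding's inequality and a union bound over edges and sample sizes give

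$$\mathbb P(G_t(\theta)^c)\le2NK\,t^{1-2\theta^2(N+1)}.\tag{1}$$

**Lemma 1** *On every sample path and for every $S\subseteq\{1,\dots,T\}$,*
$$\sum_{t\in S}V(\mathbf x(t);\mathbf c(t))\le2Nh_T\sqrt{K|S|}.$$

*Proof:* An edge played $n_e$ times in $S$ contributes at most $h_T\sum_{j=1}^{n_e}\max\{1,j-1\}^{-1/2}\le2h_T\sqrt{n_e}$. Apply the Cauchy–Schwarz inequality to the $NK$ edges, using $\sum_en_e=N|S|$. ■

## III Upper Bounds

In this section, we first count the nearly optimal orders for fixed weights. We then show that GYRO keeps up with these orders while its indices change.

### 3.1 Greedy algorithm in a random order

Fix weights $\mathbf Y$ and a matching $\mathbf a$. Channel $k$ is *acceptable* to user $i$ if $Y_{i,k}\ge Y_{i,a_i}$. A user is *satisfied* if it receives an acceptable channel. Let $U$ be the number of unsatisfied users in $greedy^{\mathbf Y}(\mathbf q)$.

**Proposition 1** *For all $\mathbf Y$ and $\mathbf a$, every integer $L\ge1$ and every $\lambda>0$, a uniformly random order satisfies*
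$$\mathbb P(U<N/L)\ge L^{-N},\qquad \mathbb E\,e^{-\lambda U}\ge\Big(\frac{1-e^{-\lambda}}{\lambda}\Big)^N.$$

Taking $L=N$ recovers Lemma 3 of [1]. Letting $\lambda\to0$ gives $\mathbb EU\le N/2$, which recovers the bound of [8].

Both inequalities are nearly attained. If $Y_{i,k}=-k$ and $a_i=i$, then $U=|\{i:q_i>i\}|$. This Eulerian statistic has the law of $\lfloor\xi_1+\dots+\xi_N\rfloor$ for independent uniform $\xi_i\in[0,1]$ [9]. Hence $\mathbb P(U<N/L)\le(N/L)^N/N!\le(e/L)^N$ when $L$ divides $N$, and the second inequality is tight within a factor $e^\lambda$.

For the proof, we offer each user several possible arrival times, called *tickets*. A user moves to an earlier ticket only when all its acceptable channels have rejected it. This is deferred acceptance [10] with promotions, a device used in [11, 12] to obtain large matchings.

**Lemma 2** *Let $P_1,\dots,P_N\subset(0,1]$ be disjoint, finite and nonempty. One can choose $z_i\in P_i$ with the following property. Run the greedy algorithm in increasing order of $z_i$. Let $y_i$ be the chosen ticket of the user who takes $a_i$, or $1$ if nobody does. Then:*

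1. *If $i$ is satisfied, every ticket in $P_i$ that exceeds $z_i$ also exceeds $y_i$.*
2. *If $i$ is unsatisfied, then $z_i=\max P_i$ and $y_i<\min P_i$.*

*Proof:* User $i$ has a list of offers, each consisting of a ticket and a channel. The list runs through $P_i$ in decreasing order and, for each ticket, through the acceptable channels from best to worst. It ends with the unacceptable channels from best to worst, each with ticket $\max P_i$. While some user holds no channel, it makes its next offer. A channel keeps the offer with the smallest ticket so far and rejects the others.

A channel that has received an offer stays occupied. Thus no user is rejected throughout its list, since $N-1$ users cannot occupy $K$ channels. The process therefore ends with every user $i$ holding an offer $(z_i,g_i)$. If an offer $(z,k)$ was rejected, the final ticket at channel $k$ is smaller than $z$.

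Every channel that $i$ prefers to $g_i$ has rejected it with ticket $z_i$, and so is held by an earlier user. By induction along the order, the greedy algorithm returns $\mathbf g$. A satisfied user has been rejected by $a_i$ with every ticket above $z_i$. An unsatisfied user has been rejected by $a_i$ with every ticket, and it holds $\max P_i$. ■

*Proof of Proposition 1:* For any choice of tickets, the list $y_1,\dots,y_N$ consists of the tickets of distinct users, padded with ones. Therefore,

$$\sum_i(y_i-z_i)\ge0.\tag{2}$$

For the first inequality, take any permutation $\sigma$ and apply Lemma 2 with
$$P_i=\{(\ell+\sigma_i/N)/L:\ \ell=0,\dots,L-1\}.$$
A satisfied user has $y_i<z_i+1/L$, because $z_i+1/L$ either belongs to $P_i$ or exceeds $1$. An unsatisfied user has $y_i<\min P_i=z_i+1/L-1$. By (2), the resulting order has $U<N/L$.

For each $j$, record the level $\ell$ chosen by the user with $\sigma_i=j$. This record determines the set of chosen tickets. The resulting order tells who holds each ticket, and hence determines $\sigma$. There are $L^N$ records, so each order arises from at most $L^N$ of the $N!$ permutations. This proves the first inequality.

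For the second, we use a first-moment integral, as in Knuth's count of stable matchings [13]. Let the $P_i$ be independent Poisson processes of rate $\lambda$ on $(0,1]$. They are all nonempty with probability $(1-e^{-\lambda})^N$. In that case, at least one tuple $\mathbf z\in\prod_iP_i$ has the properties in Lemma 2.

Note that $\mathbf y$ and $U$ are functions of $\mathbf z$. For a satisfied user, the properties exclude further tickets from a set of length $(y_i-z_i)^+$. For an unsatisfied user, the length is $y_i+1-z_i$. By (2), the total length is at least $U(\mathbf z)$. The Mecke formula [14] states that $\mathbb E\sum_{z\in P}F(z,P\setminus\{z\})=\lambda\int_0^1\mathbb EF(z,P)\,dz$ for $F\ge0$. Applying it to each $P_i$ bounds the expected number of such tuples, and gives

$$(1-e^{-\lambda})^N\le\lambda^N\int_{(0,1]^N}e^{-\lambda U(\mathbf z)}\,d\mathbf z=\lambda^N\,\mathbb E\,e^{-\lambda U}.\qquad■$$

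### 3.2 Performance evaluation

Fix $j\in\{1,\dots,N!\}$. Let $Q_t$ be the $j$-th largest of the $N!$ values $V(greedy^{\mathbf I(t)}(\mathbf q);\mathbf I(t))$, and let $W_t=V(\mathbf x(t);\mathbf I(t))$.

**Lemma 3** *With $p=j/N!$, we have $\sum_{t=1}^T\mathbb E[Q_t-W_t]\le2NK(1+h_T)/p$.*

*Proof:* Let $W'_t=V(\mathbf x(t);\mathbf I(t+1))$. We always have $W_{t+1}\ge W'_t$. Given the past, $\mathbf q(t+1)$ is one of the $j$ best orders with probability $p$, and then $W_{t+1}\ge Q_{t+1}$. Thus $\mathbb EW_{t+1}\ge p\,\mathbb EQ_{t+1}+(1-p)\mathbb EW'_t$, which implies
$$p\,\mathbb E[Q_{t+1}-W_{t+1}]\le\mathbb E[W_{t+1}-W'_t].$$

We sum over $t=0,\dots,T-1$ and use
$$\sum_{t=0}^{T-1}(W_{t+1}-W'_t)\le W_T+\sum_{t=1}^{T-1}(W_t-W'_t).$$
Here $W_T\le N(1+h_T)$, and the last sum collects the index decreases of the played edges. At the $n$-th play of an edge, its index decreases by at most the signed decrease of its empirical mean plus $h_T(\max\{1,n-1\}^{-1/2}-n^{-1/2})$. These terms telescope to at most $1+h_T$ for each of the $NK$ edges. ■

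Combining Proposition 1 with Lemma 3 gives our upper bounds.

**Theorem 1** *For every instance, every $T$ and every integer $L\ge1$, GYRO satisfies*
$$\mathcal R(T)\le\frac{NT}{L}+2NK(1+h_T)L^N+4Nh_T\sqrt{KT}+2N^2K,\tag{3}$$
$$\mathcal R(T)\le\frac{16N^2(N+1)K\log T}{\Delta}+4NK(1+h_T)\,N!+4N^2K.\tag{4}$$
*In particular, $\mathcal R(T)=O(NT^{1-1/N})$ when $K=N$ and $T\le N^N$.*

*Proof:* Take $j=\lceil N!/L^N\rceil$. On $G_t(1)$ we have $\mathbf I(t)\ge\mu$. Apply Proposition 1 to $\mathbf I(t)$ and an optimal matching. Each order has index value at least $V^*-U$, so $Q_t\ge V^*-N/L$. Also, $W_t-V(\mathbf x(t);\mu)\le2V(\mathbf x(t);\mathbf c(t))$ on $G_t(1)$. Outside this event, each of the two estimates fails by at most $N$. Hence,

$$V^*-V(\mathbf x(t);\mu)\le\frac NL+(Q_t-W_t)+2V(\mathbf x(t);\mathbf c(t))+2N\,\mathbb I\{G_t(1)^c\}.\tag{5}$$

By (1), $\sum_t\mathbb P(G_t(1)^c)\le1+2NK\sum_{t\ge2}t^{-5}\le NK$. Lemmas 1 and 3 now give (3).

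Next take $j=1$. Proposition 1 with $L=N$ shows that $Q_t=\max_{\mathbf a}V(\mathbf a;\mathbf I(t))\ge W_t$. Thus (5) holds without $N/L$, and its remaining terms are nonnegative. We sum it over the set $S$ of slots with a non-optimal schedule. Since $\mathbb E|S|\le\mathcal R(T)/\Delta$, Jensen's inequality gives

$$\mathcal R(T)\le2NK(1+h_T)N!+2N^2K+4Nh_T\sqrt{K\mathcal R(T)/\Delta}.$$

The last term is at most $\mathcal R(T)/2+8N^2Kh_T^2/\Delta$, which proves (4).

Finally, define

$$L_t=\max\{1,\lfloor t^{1/N}/2\rfloor\},\qquad\text{so that}\quad t^{1/N}/4\le L_t\le t^{1/N}.\tag{6}$$

Let $K=N$ and $T\le N^N$. If $L_T=1$, then $\mathcal R(T)\le NT\le4NT^{1-1/N}$. Otherwise $T\ge4^N$ and $L_T^N\le2^{-N}T$, while $h_T$ is at most polynomial in $N$. With $L=L_T$, the last three terms of (3) are then $O(T)$, and $T\le NT^{1-1/N}$. ■

Bound (4) removes both $|\mathcal M|$ and $N!$ from the coefficient of $\log T$ in Theorem 2 of [1].

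## IV Lower Bounds

In this section, $K=N$ and $N$ is sufficiently large. All $o(1)$ terms refer to $N\to\infty$. They are uniform over the initialization and over all reward distributions with the stated means.

### 4.1 Hard instance

For $0<\eta\le1/8$, let

$$\mu_{i,k}=1-\frac{k+\eta|i-k|}{2N}.\tag{7}$$

All users rank the channels in the same way, since for $k\le k'$,

$$\tfrac12(k'-k)\le2N(\mu_{i,k}-\mu_{i,k'})\le\tfrac32(k'-k).\tag{8}$$

Matchings and orders are now both permutations. Let $d(\mathbf a,\mathbf b)=\sum_i|a_i-b_i|=2\sum_i(a_i-b_i)^+$, and let $\|\mathbf a\|=d(\mathbf a,\mathrm{id})\le N^2$. Then $V^*-V(\mathbf a;\mu)=\eta\|\mathbf a\|/(2N)$. Thus the identity is optimal and $\Delta=\eta/N$.

Define the *bonus* $\beta_e(t)=2N(I_e(t)-\mu_e)$. Since $2N(V(\mathbf a;\mathbf I(t))-V^*)=V(\mathbf a;\beta(t))-\eta\|\mathbf a\|$, the comparison step ensures

$$V(\mathbf x(t);\beta(t))\ge V(\mathbf m(t);\beta(t))-\eta\|\mathbf m(t)\|.\tag{9}$$

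On $G_t(1/2)$, we have

$$Nc_e(t)\le\beta_e(t)\le3Nc_e(t).\tag{10}$$

Let $G=\bigcap_{t\ge N}G_t(1/2)$. By (1), $\mathbb P(G)=1-o(1)$.

**Lemma 4** *On $G$, the following hold for every $t\ge2N$.*

*(a) $\beta_e(s)\ge\beta_e(t)/5$ for all $e$ and all $s\in(t/2,t]$.*

*(b) For $B>0$, at most $72N^6\log t/B^2$ slots $s\in(t/2,t]$ have $V(\mathbf x(s);\beta(s))\ge B$.*

*Proof:* Play counts do not decrease and $h_s\ge h_t/\sqrt2$, so (10) gives (a). If $n$ slots are as in (b), then (10) and Lemma 1 give $nB\le6N^2h_t\sqrt{Nn}$. Use $h_t^2\le2N\log t$. ■

### 4.2 Performance evaluation

**Proposition 2** *There are absolute constants $\eta_0,\kappa,C_1>0$ such that, on instance (7) with $\eta=\eta_0$, with probability $1-o(1)$,*
$$V^*-V(\mathbf x(t);\mu)\ge\kappa Nt^{-1/N}\quad\text{for all }C_1N^2\log N\le t\le(\kappa N)^N.$$

With known means, the candidate would equal the order, and a counting argument would suffice. The difficulty is that the bonuses depend on the history and could turn a bad order into a good candidate. We show that such bonuses would have been present throughout $(t/2,t]$. Many earlier candidates would then have collected them, which contradicts Lemma 4(b). We must also show that the early schedule, which might be good, is eventually replaced.

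A *target* is a pair $(\mathbf f,\mathbf u)$ consisting of a permutation $\mathbf f$ and integers $0\le u_i<f_i$. For a given target, define

$$\Phi(\mathbf q)=\sum_i(f_i-q_i)\,\mathbb I\{0<f_i-q_i\le u_i\},\qquad\Psi(\mathbf q)=\Phi(\mathbf q)/10-\eta\|\mathbf q\|.$$

**Lemma 5** *Let $\beta\ge0$, $\mathbf Y=\mu+\beta/(2N)$ and $\mathbf g=greedy^{\mathbf Y}(\mathbf q)$.*

*(a) $\beta_{i,g_i}\ge(g_i-q_i)^+/2$ for all $i$, and hence $d(\mathbf g,\mathbf q)\le4V(\mathbf g;\beta)$.*

*(b) If a target satisfies $\beta_{i,f_i}\ge3u_i$ for all $i$, then $V(\mathbf g;\beta)-\eta\|\mathbf g\|\ge\Psi(\mathbf q)$.*

*Proof:* At user $i$'s turn, some channel $k\le q_i$ is free. Thus $Y_{i,g_i}\ge\mu_{i,k}$, and (8) gives (a).

For (b), consider a user with $0<r_i:=f_i-q_i\le u_i$. If an earlier user $j$ has taken $f_i$, then $r_i\le(g_j-q_j)^+$, and distinct users $i$ give distinct users $j$. Otherwise $Y_{i,g_i}\ge Y_{i,f_i}$, so (8) gives
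$$\beta_{i,g_i}\ge3r_i-\tfrac32(f_i-g_i)^+\ge\tfrac32r_i-\tfrac32(q_i-g_i)^+.$$
In this case $r_i\le\beta_{i,g_i}+(q_i-g_i)^+$. Summing over both cases,
$$\Phi(\mathbf q)\le d(\mathbf g,\mathbf q)+V(\mathbf g;\beta)\le5V(\mathbf g;\beta).$$
Finally, use $\|\mathbf g\|\le\|\mathbf q\|+4V(\mathbf g;\beta)$ and $\eta\le1/8$. ■

**Lemma 6** *Let $0<\gamma\le1$ and $\eta\le\delta:=10^{-5}\gamma^2$. Let $L\ge1$ be an integer such that $w=\lceil N/L\rceil\ge6/\gamma$. If a target has $\|\mathbf f\|\le Nw$ and $D:=\sum_iu_i\ge\gamma Nw$, then a uniformly random order satisfies*
$$\mathbb P(\Psi(\mathbf q)\ge\delta Nw)\ge\delta L^{-N}.$$

*Proof:* We construct one suitable order $\mathbf b$, and then permute it within blocks.

Call user $i$ *heavy* if $u_i\ge\gamma w/2$. Heavy users have $u_i\ge3$, and their total $u_i$ is at least $D/2$. For each of them, let
$$M_i=\{k\in\mathbb Z:\ u_i/3\le f_i-k\le2u_i/3\}\subseteq\{1,\dots,N\}.$$
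Then $|M_i|\ge\lfloor u_i/3\rfloor\ge1$ and $f_i-\max M_i=\lceil u_i/3\rceil\le2|M_i|$.

For a set $S$ of heavy users, split $\bigcup_{i\in S}M_i$ into maximal intervals $J$ of integers. If $M_i\subseteq J$, then $\min J\le f_i\le\max J+2|J|$. Since the $f_i$ are distinct, $|S|\le3|\bigcup_{i\in S}M_i|$. By Hall's theorem, each heavy user can be given a position in its $M_i$, with at most three users per position. At each position, keep one user with the largest $u_i$. We obtain a set $A$ of users with distinct positions $b_i\in M_i$ and $\sum_{i\in A}u_i\ge D/6$.

The arrows $f_i\to b_i$ for $i\in A$ form disjoint decreasing paths. Each path ends at $f_j$ for some $j\notin A$, and we let $b_j$ be the start of that path. All remaining users get $b_j=f_j$. Then $\mathbf b$ is a permutation, and $d(\mathbf b,\mathbf f)=2\sum_{i\in A}(f_i-b_i)\le2D$.

Split the positions into at most $L$ consecutive blocks of length at most $w$. Let $E$ be the event that $q_i$ and $b_i$ share a block for every $i$. Its probability is the reciprocal of a multinomial coefficient, so $\mathbb P(E)\ge L^{-N}$. On $E$,
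$$\|\mathbf q\|\le Nw+2D+Nw\le4D/\gamma.$$

Given $E$, each $q_i$ is uniform on its block. For $i\in A$, we therefore have $|q_i-b_i|\le u_i/6$ with probability at least $\min\{1,u_i/(6w)\}\ge\gamma/12$. In that case $u_i/6\le f_i-q_i\le u_i$. Hence $\mathbb E[\Phi\mid E]\ge\gamma D/432$. Since $\Phi\le D$, we have $\Phi\ge\gamma D/864$ with conditional probability at least $\gamma/864\ge\delta$. For these orders,
$$\Psi\ge\frac{\gamma D}{8640}-\frac{4\delta D}{\gamma}\ge10^{-5}\gamma D\ge\delta Nw.\qquad■$$

**Lemma 7** *Let $t_0\ge N$ be an integer, let $s\in(2t_0,3t_0]$, and suppose that $G_s(1/2)$ holds. Call edge $e$ fresh if $\beta_e(s)\ge Nh_s\sqrt{N/(6t_0)}$. Then at least half of the edges are fresh. Further, if $\mathbf x(t_0)=\dots=\mathbf x(s-1)$, then $V(\mathbf x(s-1);\beta(s))\le3N^2h_s/\sqrt{t_0}$.*

*Proof:* The $N^2$ play counts sum to at most $3t_0N$, so at least half of them are at most $6t_0/N$. Every edge of the unchanged schedule has been played at least $t_0$ times. Apply (10). ■

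*Proof of Proposition 2:* Fix, in this order,
$$\rho=\frac1{500},\quad\gamma=\frac{\rho}{240},\quad\delta=10^{-5}\gamma^2,\quad C_0=\frac{900}{\delta^3},\quad\alpha=\frac1{3\sqrt{6C_0}},\quad\delta'=10^{-5}\Big(\frac\alpha8\Big)^2.$$
Let $\eta_0=\min\{\delta,\delta'\}$, $t_1=\lceil C_0N^2\log N\rceil$ and $T^*=(\gamma N/6)^N$. For $t\le T^*$, put $w_t=\lceil N/L_t\rceil$. By (6),
$$6/\gamma\le Nt^{-1/N}\le w_t\le8Nt^{-1/N}.$$

**(1) Two events concerning the orders.** For $v\ge1$, the number of vectors in $\mathbb Z^N$ with $\ell_1$-norm at most $vN$ is at most $2^N\binom{\lfloor vN\rfloor+N}{N}\le(4ev)^N$. Taking $v=\rho w_t$ and using $N!\ge(N/e)^N$, we obtain
$$\mathbb P(\|\mathbf q(t)\|\le\rho Nw_t)\le(32e^2\rho)^N/t\le2^{-N}/t.$$
Thus the event $F_1$ that $\|\mathbf q(t)\|>\rho Nw_t$ for all $t\le T^*$ has probability $1-o(1)$.

Let $n_t=\delta tL_t^{-N}/4$. For $t_1\le t\le T^*$, we claim that

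$$n_t>72\,\delta^{-2}L_t^2N^2\log t.\tag{11}$$

If $L_t=1$, this follows from $t/\log t\ge C_0N^2/3$. If $L_t\ge2$, then $n_t\ge\delta2^N/4$, whereas the right side is $O(N^5\log N)$.

Let $F_2$ be the following event. For every $t\in[t_1,T^*]$ and every target with $\|\mathbf f\|\le Nw_t$ and $\sum_iu_i\ge\gamma Nw_t$, at least $n_t$ slots $s\in(t/2,t]$ have $\Psi(\mathbf q(s))\ge\delta Nw_t$.

For a fixed $t$ and target, this count is binomial with mean at least $2n_t$, by Lemma 6. By the Chernoff bound and (11), it is below $n_t$ with probability at most $e^{-n_t/4}\le t^{-18N^2}$. There are $(N!)^2\le t^N$ targets, so $\mathbb P(F_2)=1-o(1)$. Since $F_2$ covers all these targets at once, we may apply it to a target that depends on the history.

**(2) Every candidate in $[t_1,T^*]$ is far from optimal.** Assume $G\cap F_1\cap F_2$. Suppose that $\mathbf f=\mathbf m(t)$ has $\|\mathbf f\|\le\rho Nw_t/2$ for some $t\in[t_1,T^*]$. Put $u_i=\lfloor(f_i-q_i(t))^+/30\rfloor$. By $F_1$, we have $d(\mathbf f,\mathbf q(t))\ge\rho Nw_t/2$, and so
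$$\sum_iu_i\ge\frac{\rho Nw_t}{120}-N\ge\gamma Nw_t.$$

For every $s\in(t/2,t]$, Lemmas 4(a) and 5(a) give
$$\beta_{i,f_i}(s)\ge(f_i-q_i(t))^+/10\ge3u_i.$$
By Lemma 5(b), (9) and $F_2$, at least $n_t$ of these slots have $V(\mathbf x(s);\beta(s))\ge\delta Nw_t\ge\delta N^2/L_t$. In view of (11), this contradicts Lemma 4(b). Therefore,

$$\|\mathbf m(t)\|>\tfrac12\rho N^2t^{-1/N}\quad\text{for all }t\in[t_1,T^*].\tag{12}$$

**(3) The schedule changes during $(t_1,3t_1]$.** Let $s\in(2t_1,3t_1]$. Condition on a history before slot $s$ in which $G_s(1/2)$ holds and $\mathbf x(t_1)=\dots=\mathbf x(s-1)$. We have $2N\log N\le h_s^2\le4N\log N$ and $t_1\le2C_0N^2\log N$. By Lemma 7, fresh edges have bonus at least $3\alpha N$, and $V(\mathbf x(s-1);\beta(s))\le N^{3/2}$.

By averaging, some permutation $\mathbf f$ contains at least $N/2$ fresh edges. Set $u_i=\lfloor\alpha N\rfloor$ if $(i,f_i)$ is fresh and $f_i>\alpha N$, and set $u_i=0$ otherwise. Then $\sum_iu_i\ge\alpha N^2/8$. Apply Lemma 6 with $L=1$ and with $\alpha/8$ in place of $\gamma$. With conditional probability at least $\delta'$, Lemma 5(b) and (9) give
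$$V(\mathbf x(s);\beta(s))\ge\delta'N^2>N^{3/2},$$
so that $\mathbf x(s)\ne\mathbf x(s-1)$. Hence, the probability that $G$ holds and no change occurs is at most $(1-\delta')^{t_1}=o(1)$.

With probability $1-o(1)$, each $\mathbf x(t)$ with $3t_1\le t\le T^*$ thus equals $\mathbf m(s)$ for some $s\in[t_1,t]$. By (12), its gap is at least $\eta_0\rho Nt^{-1/N}/4$. Take $C_1=6C_0$ and $\kappa=\min\{\gamma/6,\eta_0\rho/4\}$. ■

Summing Proposition 2 over $t\in(T/2,T]$ gives $\mathcal R(T)\ge\kappa NT^{1-1/N}/4$ whenever $2C_1N^2\log N\le T\le(\kappa N)^N$. Together with Theorem 1, this proves our main result.

**Theorem 2** *There are absolute constants $C,\kappa>0$ such that, for $K=N$ sufficiently large and $CN^2\log N\le T\le(\kappa N)^N$, the regret of GYRO satisfies*
$$\sup_{\text{instances}}\mathcal R(T)=\Theta\big(NT^{1-1/N}\big),$$
*with absolute implied constants. Instance (7) with $\eta=\eta_0$ attains this order for all such $T$.*

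For example, at $T=2^N$ the regret is still a constant fraction of $TV^*$.

### 4.3 Necessity of the factorial

With a smaller $\eta$, the same instance keeps GYRO from the optimum for order $N!$ slots.

**Theorem 3** *On instance (7) with $\eta=N^{-4}$ and $N$ sufficiently large, we have $\Delta=N^{-5}$, and GYRO satisfies*
$$\mathcal R(T)\ge\frac{\min\{T,N!\}}{12N^5}\quad\text{for all }T\ge6N^8.$$

*Proof:* Let $t_2=N^8$. By Lemma 5(a), if $G_s(1/2)$ holds and $\mathbf m(s)\ne\mathbf q(s)$, then $\mathbf m(s)$ contains an edge with bonus at least $1/2$.

Let $F_3$ be the event that, for all $t\ge t_2$ and all $(i,k)$, at least $t/(4N)$ slots $s\in(t/2,t]$ have $q_i(s)=k$. By the Chernoff bound, $\mathbb P(F_3^c)\le\sum_{t\ge t_2}N^2e^{-t/(16N)}=o(1)$.

We claim that $\mathbf m(t)=\mathbf q(t)$ for all $t\ge t_2$ on $G\cap F_3$. Otherwise, some edge $(i,k)$ has $\beta_{i,k}(t)\ge1/2$, and hence $\beta_{i,k}(s)\ge1/10$ throughout $(t/2,t]$. Whenever $q_i(s)=k$, the candidate either contains this edge or differs from $\mathbf q(s)$. In both cases, (9) gives $V(\mathbf x(s);\beta(s))\ge1/10-N^{-2}\ge1/20$. Lemma 4(b) then yields $t/(4N)\le28800N^6\log t$, which is false for $t\ge N^8$.

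Next, let $s\in(2t_2,3t_2]$. Condition on a history before slot $s$ in which $G_s(1/2)$ holds and $\mathbf x(t_2)=\dots=\mathbf x(s-1)$. By Lemma 7, the permutation $\mathbf q(s)$ contains at least $N/2$ fresh edges in expectation. Thus it contains at least $N/4$ of them with probability at least $1/3$. In that case, whether or not $\mathbf m(s)=\mathbf q(s)$,
$$V(\mathbf m(s);\beta(s))-\eta\|\mathbf m(s)\|\ge\frac{h_s}{10N^{3/2}}-\frac1{N^2}>\frac{3h_s}{N^2}\ge V(\mathbf x(s-1);\beta(s)).$$
By (9), the schedule changes. It therefore changes during $(t_2,3t_2]$ with probability $1-o(1)$.

With probability at least $1/2$, none of the first $N!/2$ orders is the identity. Combining these events, with probability at least $1/3$ every schedule in $[3t_2,N!/2]$ is non-optimal. At least $\min\{T,N!\}/4$ of these slots lie within the horizon, and each costs at least $N^{-5}$. ■

At $T=N!$, both $\log T$ and $1/\Delta$ are polynomial in $N$. Hence, the factor $N!$ in (4) cannot be reduced by more than a polynomial in $N$.

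## V Comparison with Other Policies

The simulations in [1] place GYRO close to MaxWeight and ahead of uniform sampling, whose candidate is a uniformly random matching. Our bounds address both comparisons.

For MaxWeight with the same indices, the proof of (4) applies with $Q_t=W_t$ and gives (4) without the factorial term. Thus we obtain the same bound on the coefficient of $\log T$ for the two policies. On the instance of Theorem 3 at $T=N!$, however, MaxWeight has polynomial regret while GYRO has factorial regret.

For $K=N$, the bounds in [1] for GYRO and uniform sampling contain the same combinatorial factor, but the two policies have different worst cases. Let $\mu_{i,k}=\mathbb I\{i=k\}$, with the channels labeled so that $\mathbf x(0)$ has value $0$. A uniform matching has value at least $j$ with probability at most $1/j!$. Hence, uniform sampling has regret at least $(N-j)T/2$ whenever $j!\ge2T$. At $T=\lfloor(N!)^\theta\rfloor$ with fixed $0<\theta<1$, its worst-case loss per slot is therefore $\Theta(N)$. By Theorem 2, that of GYRO is $\Theta(N^{1-\theta})$.

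## VI Conclusion

For large networks with $K=N$, we have determined the worst-case regret of GYRO up to constant factors, at horizons from order $N^2\log N$ to $(\kappa N)^N$. For every $K\ge N$, the factorial can be removed from the coefficient of $\log T$. For $K=N$, it cannot be removed from the regret.

Our lower bounds are asymptotic in $N$, and their constants are far from practical. Between $(\kappa N)^N$ and $N!$, they match the upper bound only within a polynomial factor. We leave open the worst case for $K>N$, and whether the variable $U$ in Proposition 1 is always stochastically dominated by the Eulerian distribution.
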